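# An Output-Sensitive Algorithm for the Dynamic Optimal Transport Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the weights or locations in an optimal transport instance on $n$ points are modified, and that only $k$ new pairs appear in the optimal plan. Can the new plan be found without reading the cost matrix again? Xu and Ding perform a simplex iteration in expected $O(n)$ time, but their method may need $\Omega(n)$ iterations even when $k$ is constant. We give a deterministic exact algorithm with worst-case update time $O(kn\log n)+\mathrm{poly}(k,\log(nW))$, where $W$ bounds the input integers. The costs are arbitrary and $k$ is not known in advance. The time bound needs only the generic condition that the new optimal plan is unique and has connected support. Under the OMv conjecture, the term $kn$ is optimal up to $n^{o(1)}$ factors, and connectivity cannot be dropped. The same method maintains an exact minimum cost flow in a fully dynamic network with $m$ arcs in $\sqrt m\cdot\mathrm{poly}(k,\log(mW))$ time per update. The main tool is an algorithm that matches the cost of the best flow with $k$ optional arcs while using only $\tilde O(k^3)$ of them.

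## 1 Introduction

In the discrete *optimal transport (OT)* problem we are given two point sets $A$ and $B$ of equal total weight and a cost for every pair in $A\times B$. The task is to find the cheapest plan that ships the weight of $A$ to $B$. When OT is used to compare evolving datasets, the instance changes in three ways:

- **Weights.** Mass is redistributed among the points.
- **Positions.** A point moves, which replaces a row or a column of the cost matrix.
- **Membership.** A point is inserted or deleted.

With $n$ points, solving each new instance from scratch takes $\Omega(n^2)$ time. Xu and Ding [21] instead keep an optimal simplex basis and repair it. Their Skip Orthogonal List handles an update in expected $O(sn)$ time, where $s$ is the number of simplex iterations. They expect $s$ to be small because a small modification should leave most of the plan in place.

However, a small change of the plan does not make $s$ small. Appendix B gives a weight modification that replaces two pairs of the plan and costs their method $\Omega(n)$ iterations. We show that the update time can nevertheless be bounded in terms of the change of the plan.

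**The model.** There are at most $n$ points. Weights are positive integers, costs are integers, and all have absolute value at most $W$. An *update* inserts, deletes or moves $O(1)$ points and changes any number of weights, keeping the two totals equal. A moved point counts as a new point. The *change* $k$ of an update is one plus the number of pairs that the new optimal plan uses and the previous plan did not.

An instance is *nondegenerate* if its optimal plan is unique and the pairs it uses connect all the points. This holds whenever no nonempty proper subset of the points is balanced and no cycle has alternating cost zero. The notation $\tilde O$ hides powers of $\log(nW)$, and arithmetic on $O(\log(nW))$ bits takes unit time.

**Theorem 1.** *There is a deterministic data structure of size $O(n^2)$ that maintains an optimal transport plan and its cost. An update that leads to a nondegenerate instance takes worst-case time*
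$$O(kn\log n)+\tilde O(k^{16}).$$
*Every update, nondegenerate or not, takes at most $O(n^2\log n)$ time plus a constant times the time of a static solver.*

The method also applies to capacitated minimum cost flow. There, an update inserts or deletes an arc, changes its cost or capacity, or moves supply between two nodes. Each arc is empty, partly used or saturated, and $k$ is one plus the number of arcs whose state changes. An instance is nondegenerate if its optimal flow is unique and the partly used arcs connect all the nodes.

**Theorem 2.** *An exact minimum cost flow in a network with at most $m$ arcs that stays connected and feasible can be maintained deterministically in $\tilde O(m)$ space. An update that leads to a nondegenerate instance takes worst-case time $\tilde O(k^9\sqrt m+k^{16})$. The optimal cost and the flow on any arc can be queried in $O(\log m)$ time.*

Section 6 proves, under the Online Matrix-Vector (OMv) conjecture, that $kn$ and $\sqrt m$ cannot be improved by a polynomial factor. It also proves that without the connectivity condition, updates need $n^{2-o(1)}$ time even when $k=O(1)$.

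Thus Theorem 1 is conditionally optimal, up to $n^{o(1)}$ factors, for every $k\le n^{1/15}$ and polynomially bounded $W$. It beats recomputation for $k\le n^{1/8-\varepsilon}$. We have not optimized the exponent 16, and we do not obtain $\tilde O(kn)$ for all $k$.

### 1.1 Related Works

**Exact Solutions.** Orlin [14] and Tarjan [20] gave polynomial network simplex algorithms. Interior point methods solve OT in $\tilde O(n^2)$ time [4] and minimum cost flow in almost linear time [3, 6], and a recent preprint reports nearly linear time [23]. All of these read the whole input.

**Dynamic Algorithms.** The dynamic Hungarian method [13] takes $O(n^2)$ time per moved point for unit weights. Under arc insertions, approximate and thresholded minimum cost flow can be maintained in almost linear total time [5]. For exact values, even partially dynamic $s$–$t$ shortest paths conditionally need $m^{1-o(1)}$ time per update [16], so some parameter is unavoidable. Measuring update time by the change of the output goes back to Ramalingam and Reps [15], who did so for shortest paths. To our knowledge, no truly subquadratic worst-case update time was known for OT with general costs and weights, even for constant $k$.

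**Warm Starts and Sparse Solutions.** Algorithms with predictions [8, 17] depend on the numerical error of a predicted solution and scan every arc. Maiti et al. [12] find a unique equilibrium of support size $k$ in an $n\times n$ zero-sum game with $n\cdot\mathrm{poly}(k,\log n)$ entry queries. That result is close in spirit to ours, but it bounds only the number of queries.

Our outer loop uses Clarkson's observation [7] that a relaxed optimum which is infeasible violates a constraint of the optimal basis. Our inner loop follows the pattern of fully corrective greedy selection [18] and of geometric improvement by cycles [2]. The problem it approximates is a form of fixed-cost flow, which is hard to approximate [9].

**Tables over Dynamic Trees.** Storing a cheapest edge for pairs of tree clusters is due to Frederickson [10], and Xu and Ding [21] use a two-dimensional structure of this kind for reduced costs. Our table is a variant built on top trees [1]. The new contributions are in Sections 4 and 5.

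### 1.2 Overview of Our Algorithm

Let $T$ be the old basis and $T^*$ the new one. Among the constraints $x_e\ge0$ on the arcs of $T$, only the fewer than $k$ constraints on $T\setminus T^*$ determine the new optimum. If we enforce the constraints on a small set $Q\subseteq T$, the other tree arcs can be contracted, and the table yields the contracted instance quickly.

It is natural to solve this relaxation, add the violated constraints to $Q$, and repeat. But the relaxed optimum may use about $|Q|$ arcs outside $T$ and violate about as many new constraints. Then $|Q|$ doubles in every round. Two ideas prevent this.

**First, the relaxation is solved sparsely.** We need only a flow that costs no more than the true optimum. We find one with $\tilde O(k^3)$ arcs outside $T$, however large $Q$ is. The greedy step augments along cycles in which consecutive new arcs are joined by entire flows.

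**Second, violated constraints are represented by bottlenecks.** A sparse flow may still violate $\Omega(n)$ constraints, but they lie on few canonical paths of $T$. We add at most two arcs per path. Each arc lies on $O(\log n)$ canonical paths, so $O(k\log n)$ rounds suffice.

Section 2 fixes notation and Section 3 describes the table. Section 4 gives the sparse flow algorithm, and Section 5 proves Theorem 1. Section 6 contains the lower bounds. Theorem 2 is proved in Appendix A.

## 2 Preliminaries

### 2.1 Optimal Transport

Let $G=(V,E)$ be a connected directed graph on at most $n$ nodes, with integer costs $c$ and integer supplies $w$ that sum to zero. We consider the problem

$$\min\ c\cdot x\quad\text{subject to}\quad x\ge0,\qquad \sum_{e\text{ out of }u}x_e-\sum_{e\text{ into }u}x_e=w_u\quad(u\in V).$$

OT is the case $E=A\times B$, with $w$ positive on $A$ and negative on $B$. A vector that satisfies the equations, with any signs, is called *balanced*.

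For a spanning tree $T$, let $x^T$ be the unique balanced vector supported on $T$. Choose potentials $\pi$ with $\pi_u-\pi_v=c_{uv}$ on $T$, and define the *reduced costs* $r^T_{uv}=c_{uv}-\pi_u+\pi_v$. The entries of $x^T$ and $r^T$ have absolute value at most $nW$.

For $a\notin T$, let $\gamma_a$ be the unit circulation that follows $a$ and returns through $T$. Every balanced $x$ satisfies

$$x=x^T+\sum_{a\notin T}x_a\gamma_a,\qquad c\cdot x=c\cdot x^T+r^T\cdot x.\tag{1}$$

We call $T$ an *optimal basis* if $x^T\ge0$ and $r^T\ge0$. In that case $x^T$ is optimal.

In a nondegenerate instance the optimum $x^*$ is a vertex with connected support, so its support is a spanning tree $T^*$.

**Lemma 1.** *Suppose the instance is nondegenerate, and let $T$ be any spanning tree. Let $x$ be balanced and nonnegative outside $T$, with $c\cdot x\le c\cdot x^*$. Then either $x=x^*$, or $x_e<0$ for some $e\in T\setminus T^*$.*

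*Proof.* Since $x^*$ is positive on $T^*$, a positive amount can be sent around the fundamental cycle of any arc outside $T^*$. Uniqueness therefore gives $r^{T^*}_e>0$ for all $e\notin T^*$. If $x$ is nonnegative on $T\setminus T^*$, then it is nonnegative outside $T^*$. By (1) applied to $T^*$, it must vanish there, so $x=x^*$. ∎

### 2.2 Top Trees and Dynamic Trees

A *boundary node* of a subtree $X$ is a node of $X$ incident to a tree edge outside $X$. A *top tree* is a rooted binary hierarchy of subtrees, called *clusters*, each with at most two boundary nodes. Its leaves are the single edges and its root is the whole tree. The edges of a non-leaf cluster are partitioned between its two children. If a cluster has two boundary nodes, the path between them is its *spine*.

We use three known results, all deterministic.

- **Top trees [1].** A forest with $n$ nodes can be maintained with top trees of height $O(\log n)$. A link or cut takes $O(\log n)$ worst-case time and replaces $O(\log n)$ clusters.
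- **Dynamic trees [1, 19, 20].** Each of the following takes $O(\log n)$ worst-case time: linking, cutting, sending flow along a path, reading the flow on an arc, computing $\pi_u-\pi_v$, and finding an arc of least flow among those that point in a given direction along a path.
- **Minimum cost flow [3].** An integral optimal flow on $m$ arcs, with integer data bounded by $W$, can be computed in $m^{1+o(1)}\log^{O(1)}W$ time.

## 3 The Cluster Table

### 3.1 The Overall Structure

We attach to every node of the spanning tree $T$ a pendant edge, called its *marker*. We keep a top tree of the enlarged tree and write $h=O(\log n)$ for its height. A separate dynamic tree stores $x^T$ and the costs on $T$.

For clusters $X$ and $Y$, let $E(X,Y)$ be the set of arcs of $G$ whose tail has its marker in $X$ and whose head has its marker in $Y$. The table entry $D(X,Y)$ is an arc of $E(X,Y)$ with least reduced cost, if there is one. There are $O(n)$ clusters, so the table has size $O(n^2)$.

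The *cover* of a set $P$ of tree edges is the family of maximal clusters that contain no edge of $P$. These clusters partition the remaining edges. If $P$ is nonempty, each of them is a child of an ancestor of a leaf in $P$. Hence the cover has at most $h|P|+1$ clusters and can be listed in proportional time.

For $Q\subseteq T$, the components of $T\setminus Q$ are called *pieces*.

**Lemma 2.** *Given $Q\subseteq T$, we can find the tree that $Q$ forms on the pieces, and an arc of least reduced cost for each ordered pair of pieces (equal pieces included). This takes $\tilde O((|Q|+1)^2)$ time and table lookups.*

*Proof.* Two clusters in the cover of $Q$ can meet only in a boundary node. Grouping the clusters by shared boundary nodes gives the pieces. The piece of a node is found by walking up the top tree from its marker. Every marker lies in exactly one cluster of the cover, so it suffices to compare $D(X,Y)$ over all pairs in the cover. ∎

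The arcs on a spine fall into two classes according to their direction along it. For each nonempty class we choose an arc with least $x^T$ and call it a *bottleneck* of the cluster.

**Lemma 3.** *Let $S\subseteq V$, and let $X$ be in the cover of the markers of $S$. Every node of $S$ in $X$ is a boundary node. A path of $T$ between two nodes of $S$ either uses no edge of $X$ or meets $X$ exactly in its spine.*

*Proof.* A node of $S$ is incident to its marker, which is outside $X$. A path that uses an edge of $X$ meets $X$ in a subpath. Each end of this subpath is in $S$ or is incident to a path edge outside $X$. So both ends are boundary nodes. ∎

### 3.2 The Update Operation

When a point moves, we cut its tree arcs and its marker and link it again as a new point.

**Lemma 4.** *For OT, the structure can be repaired after $j\ge1$ links and cuts, together with any change of the weights, in $O(jn\log n)$ time.*

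*Proof.* We recompute $\pi$ and $x^T$ and rebuild the dynamic tree in $O(n\log n)$ time.

Suppose $X$ and $Y$ are both surviving clusters. Each is connected and keeps its arcs, so its potentials all change by the same amount. The set $E(X,Y)$ and its costs are unchanged. Hence $D(X,Y)$ remains correct.

There are $O(j\log n)$ new clusters, so $O(jn\log n)$ entries remain. If $X$ has children $X_1$ and $X_2$, then $D(X,Y)$ is the better of $D(X_1,Y)$ and $D(X_2,Y)$, and the same holds for $Y$. An entry for two leaves is read from the cost matrix. Memoized recursion thus takes $O(1)$ time per remaining entry. ∎

The same recursion builds the initial table in $O(n^2)$ time.

## 4 Sparse Minimum Cost Flows

In this section $H$ is a network with $N$ nodes and integer supplies. Every arc has the same integer capacity $U$ and an integer cost $c_e$ with $|c_e|\le\Lambda$.

The arcs are of two kinds. The *free* arcs $E_0$ support a feasible flow by themselves. The other arcs are *optional*. There is at most one optional arc for each ordered pair of nodes, and loops are allowed. Put $\Gamma=2(|E(H)|+1)U\Lambda$, which bounds the cost difference between any two feasible flows.

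**Theorem 3.** *Given an integer $K\ge1$, Algorithm 1 returns an integral feasible flow that uses $O(K^3\log\Gamma)$ optional arcs and costs no more than any feasible flow using at most $K$ optional arcs. Up to powers of $\log(K\Gamma)$, it takes $O(K^3N^3)$ time plus $O(K^2N^2)$ minimum cost flow computations, each on $O(|E_0|+K^3)$ arcs.*

A greedy algorithm would repeatedly add the optional arcs of the best augmenting cycle to a set $F$. The difficulty is that the difference from the target flow may consist of about $K+|F|$ thin cycles, so the guaranteed progress decays as $F$ grows. We therefore merge all the paths that run between the same two new arcs.

### 4.1 Tours

Let $F$ be a set of optional arcs, and let $y$ be an integral minimum cost flow on $E_0\cup F$. A *residual flow of value $\psi$* from $u$ to $v$ is a vector $g$ on $E_0\cup F$ that sends $\psi$ units from $u$ to $v$ and satisfies $0\le y+g\le U$. For $u=v$ it is a circulation. Let $d_\psi(u,v)$ be the least value of $c\cdot g/\psi$ over such $g$, or $\infty$ if there is none.

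A *tour* is a cyclic sequence $(a_1,\psi_1),\dots,(a_\ell,\psi_\ell)$. Each $a_i$ is an optional arc outside $F$, with repetitions allowed, and each $\psi_i$ is a power of two in $[1,U]$. Its *price* is

$$\sum_{i=1}^{\ell}\Big(c_{a_i}+d_{\psi_i}\big(\mathrm{head}(a_i),\mathrm{tail}(a_{i+1})\big)\Big),\qquad a_{\ell+1}=a_1.$$

A *step size* is a power of two $\eta\in[1/(4K),U]$, where negative exponents are allowed. The tour is *$\eta$-admissible* if

$$\sum_{i=1}^{\ell}\lceil K\eta/\psi_i\rceil\le2K.$$

This implies both $\ell\le2K$ and $\sum_i\eta/\psi_i\le2$.

> **Algorithm 1: SparseFlow$(H,K)$**
>
> 1. Set $F\leftarrow\emptyset$.
> 2. Repeat $J=\lfloor8K^2\ln\Gamma\rfloor+1$ times:
>    - Compute an integral minimum cost flow $y$ on $E_0\cup F$.
>    - Find a step size $\eta$ and an $\eta$-admissible tour that minimize $\eta\cdot\text{price}$.
>    - If this value is negative, add the arcs of the tour to $F$.
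> 3. Return an integral minimum cost flow on $E_0\cup F$.

### 4.2 The Analysis

**Lemma 5.** *Adding to $F$ the arcs of an $\eta$-admissible tour of price $p<0$ lowers the optimal cost by at least $\eta|p|/2$.*

*Proof.* Let $g_i$ be a residual flow attaining the $i$-th term of the price. Let $z_i$ be $g_i$ together with $\psi_i$ units on $a_i$. Since $a_i$ is unused and $\psi_i\le U$, the vector $y+z_i$ obeys all capacity and sign constraints. Define

$$y'=y+\sum_i\frac{\eta}{2\psi_i}\,z_i.$$

The coefficients sum to at most 1, so $y'$ obeys these constraints by convexity. The $i$-th summand sends $\eta/2$ units from $\mathrm{tail}(a_i)$ to $\mathrm{tail}(a_{i+1})$, so the sum is a circulation. Its cost is $\eta p/2$. ∎

**Lemma 6.** *Let $y^*$ be an integral feasible flow with at most $K$ optional arcs, and suppose $\Delta=c\cdot y-c\cdot y^*>0$. Then for some step size $\eta$, some $\eta$-admissible tour has $\eta\cdot\text{price}\le-\Delta/(4K^2)$.*

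*Proof.* Let $F^*$ be the set of optional arcs outside $F$ that $y^*$ uses. Decompose $y^*-y$ into simple cycles with positive integer multiplicities, each agreeing in sign with $y^*-y$. The arcs of $F^*$ are traversed only forwards. A cycle that avoids $F^*$ has nonnegative cost, because $y$ is optimal on $E_0\cup F$. Discard these cycles. The others have total cost at most $-\Delta$.

Removing the arcs of $F^*$ breaks the remaining cycles into paths, some possibly empty. For $a,b\in F^*$, consider the paths that follow $a$ and precede $b$. Let $\varphi_{ab}$ be their total multiplicity, and let $g_{ab}$ be their sum with multiplicities.

If $\varphi_{ab}>0$, then $1\le\varphi_{ab}\le U$. By the sign agreement, $g_{ab}$ is a residual flow of value $\varphi_{ab}$ from $\mathrm{head}(a)$ to $\mathrm{tail}(b)$. Put $\lambda_{ab}=c_a+c\cdot g_{ab}/\varphi_{ab}$. Scaling $g_{ab}$ down shows that

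$$c_a+d_\psi\big(\mathrm{head}(a),\mathrm{tail}(b)\big)\le\lambda_{ab}\qquad\text{for }0<\psi\le\varphi_{ab}.\tag{2}$$

Now $\varphi$ is a circulation on the complete digraph with loops whose node set is $F^*$, and $\sum\varphi_{ab}\lambda_{ab}\le-\Delta$. Decompose $\varphi$ into simple directed cycles $C$ with multiplicities $\theta_C>0$. Define

$$\lambda_C=\sum_{ab\in C}\lambda_{ab},\qquad \rho_C=\sum_{ab\in C}\frac1{\varphi_{ab}}.$$

Then $\sum_C\theta_C\lambda_C\le-\Delta$. The sum $\sum_C\theta_C\rho_C$ equals the number of pairs with $\varphi_{ab}>0$, so it is at most $K^2$. Hence some cycle $C$ has

$$\lambda_C\le-\Delta\rho_C/K^2.$$

For each pair $ab$ on this cycle, round $\varphi_{ab}$ down to a power of two. This gives a tour with $\ell\le K$ and $\sum_i1/\psi_i\le2\rho_C$. By (2), its price is at most $\lambda_C$.

Let $\eta$ be the power of two in $\big(\frac1{4\rho_C},\frac1{2\rho_C}\big]$. It is a step size, because $1/U\le\rho_C\le K$. We have $\sum_i\lceil K\eta/\psi_i\rceil\le K+\ell\le2K$, so the tour is $\eta$-admissible. Finally, $\eta\lambda_C\le-\Delta/(4K^2)$. ∎

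*Proof of Theorem 3.* Let $y^*$ be a cheapest feasible flow with at most $K$ optional arcs. We may take it integral, since it is a minimum cost flow on a fixed arc set.

While the gap $\Delta=c\cdot y-c\cdot y^*$ is positive, Lemmas 5 and 6 show that each round multiplies it by at most $1-1/(8K^2)$. The gap never increases and starts at most $\Gamma$. After $J$ rounds it is below 1, and therefore at most 0 by integrality. Moreover, $|F|\le2KJ=O(K^3\log\Gamma)$.

In one round, the values $d_\psi(u,v)$ take $O(N^2\log\Gamma)$ minimum cost flow computations. For each $\psi$ we then compute, in $O(N^3)$ time,

$$M_\psi(u,v)=\min\{\,c_a+d_\psi(\mathrm{head}(a),v)\ :\ a\notin F\text{ optional},\ \mathrm{tail}(a)=u\,\}.$$

Fix $\eta$, and regard $M_\psi(u,v)$ as the cost of a move from $u$ to $v$ with positive integer length $\lceil K\eta/\psi\rceil$. A best admissible tour is a cheapest nonempty closed walk of length at most $2K$. Dynamic programming over the start node, the current node and the length finds it in $O(KN^3\log\Gamma)$ time. There are $O(\log(K\Gamma))$ step sizes and $J$ rounds, which gives the stated bound. ∎

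## 5 Our Dynamic Algorithm

### 5.1 Searching for the New Basis

In this subsection $G$ is any network as in Section 2.1. The structure of Section 3 holds a spanning tree $T$, which need not be primal or dual feasible. The top tree stays fixed throughout the search. We are also given a set $R\subseteq V$ such that

$$\text{every arc with }x^T_e<0\text{ lies on a path of }T\text{ between two nodes of }R.\tag{3}$$

For $Q\subseteq T$ we define a small network $H_Q$, with $U=n^2W$ and $\Lambda=3n^3UW$.

- Its nodes are the pieces of $T\setminus Q$. The supply of a piece is the sum of $w$ over it, which can be read from $x^T$ on $Q$.
- Each $e\in Q$ gives a free arc of cost 0 and a free *reverse arc* of cost $\Lambda$.
- For each ordered pair of pieces, take the arc $a$ given by Lemma 2, if there is one. Unless $a\in T$, it is an optional arc of cost $r^T_a$.

All capacities are $U$. The free arcs support a feasible flow, because $|x^T_e|\le U$.

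> **Algorithm 2: Search$(T,R,K)$**
>
> Set $Q\leftarrow\emptyset$. Perform at most $K(h+1)+1$ rounds of the following steps, and fail if none of them returns.
>
> 1. Let $y\leftarrow\text{SparseFlow}(H_Q,K)$. Fail if $y$ uses a reverse arc.
> 2. Let $F$ be the set of optional arcs that $y$ uses. Define $x=x^T+\sum_{a\in F}y_a\gamma_a$ implicitly.
> 3. Let $S$ consist of $R$ and the ends of the arcs in $F$. Let $\mathcal B$ be the set of bottlenecks of the clusters in the cover of the markers of $S$.
> 4. If some $e\in\mathcal B$ has $x_e<0$, add all such arcs to $Q$ and start the next round.
> 5. Otherwise let $Z=\{e\in\mathcal B:x_e=0\}$ and $T'=(T\setminus Z)\cup F$. Return $T'$ if it is a spanning tree and $r^{T'}\ge0$. Fail if not.

The vector $x$ is balanced and nonnegative outside $T$. It also agrees with $y$ on $Q$. Indeed, both meet the supplies of the pieces, they agree on the arcs outside $T$, and $Q$ is a spanning tree of the pieces. Therefore

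$$x_e\ge0\qquad\text{for all }e\in Q.\tag{4}$$

**Lemma 7.** *Let $X$ be a cluster of the cover in step 3. If $e$ is on the spine of $X$, and $e'$ is the bottleneck of $X$ with the same direction, then $x_{e'}\le x_e$. Moreover, every arc with $x_e<0$ lies on the spine of a cluster of this cover.*

*Proof.* On $T$, the vector $x-x^T$ is a sum of flows along paths between nodes of $S$. By Lemma 3, it vanishes off the spines and takes the same value on equally directed arcs of one spine. This gives the first claim. By (3) and Lemma 3, $x^T$ is nonnegative off the spines. This gives the second. ∎

**Lemma 8.** *Suppose the instance is nondegenerate and $K\ge|T^*\setminus T|$. Then step 1 never fails, and $c\cdot x\le c\cdot x^*$.*

*Proof.* We turn $x^*$ into a flow in $H_Q$. Keep its values on $Q$. Move the flow of each arc of $T^*\setminus T$ to the arc that Lemma 2 chose for the same ordered pair of pieces. If the chosen arc is in $T\setminus Q$, it is a loop of reduced cost 0 and we drop that flow.

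The result meets the supplies. It also meets the capacities, since $\sum_ex^*_e\le n\cdot nW=U$. It uses at most $K$ optional arcs and costs at most $r^T\cdot x^*$. By Theorem 3, $y$ costs at most $r^T\cdot x^*\le nWU$.

The optional arcs contribute at least $-n^3UW$ to the cost of any flow. Since $y$ is integral, using a reverse arc would make its cost at least $2n^3UW$, which is impossible. So the cost of $y$ equals $r^T\cdot x$, and (1) completes the proof. ∎

**Theorem 4.** *Assume (3) and $K\ge\max(1,|R|)$. Algorithm 2 takes $\tilde O(K^{16})$ time and $\tilde O(K^9)$ table lookups. Any tree that it returns is an optimal basis. If the instance is nondegenerate and $K\ge|T^*\setminus T|$, it returns $T^*$.*

*Proof.* **Correctness.** If step 5 is reached, then $x\ge0$ by Lemma 7. The vector $x$ is supported on $T'$. So a returned tree has $x^{T'}=x\ge0$ and $r^{T'}\ge0$.

**Number of rounds.** Assume that the instance is nondegenerate and $K\ge|T^*\setminus T|=|T\setminus T^*|$. Consider a round with $x\ne x^*$. By Lemmas 1 and 8, some $e\in T\setminus T^*$ has $x_e<0$. By Lemma 7, $e$ is on the spine of a cluster $X$ of the cover, and the corresponding bottleneck $e'$ has $x_{e'}<0$. So step 4 adds $e'$ to $Q$. Charge the round to the pair $(e,X)$.

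If $X$ is in the cover in a later round, then $x_e\ge x_{e'}\ge0$ in that round, by Lemma 7 and (4). Hence no pair is charged twice. An arc belongs to at most $h+1$ clusters, so there are at most $K(h+1)$ pairs. A round with $x=x^*$ therefore occurs within the limit.

**The last round.** When $x=x^*$, step 5 is reached with $F=T^*\setminus T$ and $Z\subseteq T\setminus T^*$. We show that every $e\in T\setminus T^*$ is in $Z$.

Since $T^*$ is connected, an arc of $F$ joins the two components of $T\setminus\{e\}$. So $e$ lies on a path between two nodes of $S$, and hence on the spine of a cluster $X$ of the cover. The corresponding bottleneck $e'$ satisfies $0\le x_{e'}\le x_e=0$. Thus $e'\in Z$ and $e'\notin T^*$.

Suppose $e'\ne e$. The component of $T\setminus\{e,e'\}$ between these two arcs consists of non-boundary nodes of $X$. By Lemma 3 it contains no end of an arc of $F$. Then no arc of $T^*$ joins it to the other nodes, a contradiction. Hence $e=e'\in Z$, and the algorithm returns $T'=T^*$.

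**Running time.** In every round $|F|=\tilde O(K^3)$, so $|S|$ and $|\mathcal B|$ are $\tilde O(K^3)$. There are $\tilde O(K)$ rounds, so $|Q|=\tilde O(K^4)$ throughout.

Building $H_Q$ takes $\tilde O(K^8)$ time and lookups by Lemma 2. Each minimum cost flow computation in SparseFlow has $\tilde O(K^4)$ arcs and takes $\tilde O(K^5)$ time. By Theorem 3, step 1 takes time

$$\tilde O\big(K^3\cdot K^{12}+K^2\cdot K^8\cdot K^5\big)=\tilde O(K^{15}).$$

The dynamic tree gives the bottlenecks. To read $x$ on them, we send the $|F|$ path flows and undo them afterwards.

For step 5 we apply Lemma 2 to $Z$. The set $T'$ is a spanning tree exactly when $F$ is a spanning tree of the resulting pieces. In that case the potentials of $T'$ differ from those of $T$ by one constant per piece, and the arcs of $F$ determine these constants. So $r^{T'}\ge0$ can be checked on one arc per pair of pieces, with $\tilde O(K^6)$ time and lookups. Summing over the rounds gives the stated bounds. ∎

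### 5.2 Dynamic Optimal Transport Operations

*Proof of Theorem 1.* Between updates we store a spanning tree that contains the support of the current optimal plan. An update is handled as follows.

1. Cut the tree arcs and markers of the deleted and moved points. Add markers for the new points, and complete the remaining forest to a spanning tree $T$ with arbitrary arcs of $A\times B$. Repair the structure.
2. Let $R$ be the set of leaves of the smallest subtree of $T$ that contains all arcs with $x^T_e<0$, or $R=\emptyset$ if there are none. This takes $O(n)$ time and ensures (3).
3. Run Search$(T,R,K)$ with $K=\max(1,|R|)$, doubling $K$ after each failure.
4. Replace $T$ by the returned tree, repair the structure, and output the plan and its cost.

Suppose the new instance is nondegenerate. All but at most $k-1$ arcs of $T^*$ belong to the forest that remains in step 1. So that forest has at most $k$ components, and $|T^*\setminus T|<k$. Since only $O(1)$ points are inserted or removed, step 1 makes $O(k)$ links and cuts, and so does step 4. By Lemma 4, these two steps take $O(kn\log n)$ time.

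By (1), $x^T$ agrees with $x^*$ on every tree arc outside the subtree spanned by the ends of $T^*\setminus T$. That subtree has at most $2k$ leaves and contains all the negative arcs. A subtree of it has no more leaves, so $|R|\le2k$. By Theorem 4, step 3 succeeds with $K=O(k)$, in total time $\tilde O(k^{16})$.

To cover all instances, we interleave step 3 with a static solver that returns a basic optimal plan. If the solver finishes first, we extend the support of its plan to a spanning tree and rebuild the structure. Steps 1 and 4 never take more than $O(n^2\log n)$ time. ∎

## 6 Lower Bounds

We use the following consequence of the OMv conjecture [11]. Let $M$ be a Boolean $\nu\times\nu$ matrix, given with polynomial preprocessing time. For any fixed $\varepsilon>0$, no algorithm with error probability at most $1/3$ answers $\nu$ online Boolean queries $u^\top Mv$ in total time $O(\nu^{3-\varepsilon})$.

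**Theorem 5.** *Assume the OMv conjecture and fix $\varepsilon>0$. Consider an algorithm with polynomial preprocessing time that reports the optimal transport cost after every update. It has neither of the following worst-case guarantees.*

1. *Time $O(\kappa n^{1-\varepsilon})$ for all weight updates that lead to a nondegenerate instance and have $k\le\kappa+1$. Here $\kappa=\kappa(n)$ is any given integer in $[1,n]$.*
2. *Time $O(n^{2-\varepsilon})$ for all moves after which the optimal plan is unique and $k\le2$.*

*Proof.* We may assume $\varepsilon<1$. In both reductions a query starts from the instance for $u=v=0$. We stop any update that exceeds its time bound, and we undo all memory changes after the query. For a randomized algorithm we take the majority answer of $O(\log\nu)$ independent copies.

**Part 1.** The supply points are $\alpha,a_i,q_j$ and the demand points are $\beta,p_i,b_j$, for $1\le i,j\le\nu$. The points $p_i$ and $q_j$ have weight 2, $a_i$ has weight $1+2u_i$, $b_j$ has weight $1+2v_j$, and $\beta$ has weight $4\nu$. The weight of $\alpha$ balances the totals. The costs are:

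- 0 on $\alpha\beta$, $a_ip_i$ and $q_jb_j$;
- 1 on $\alpha p_i$, $a_i\beta$, $\alpha b_j$ and $q_j\beta$, and on $a_ib_j$ when $M_{ij}=1$;
- 3 on all other pairs.

Form a spanning tree from the zero-cost arcs and one more arc for each bit. For $u_i=0$ take $\alpha p_i$, and for $u_i=1$ take $a_i\beta$. For $v_j=0$ take $q_j\beta$, and for $v_j=1$ take $\alpha b_j$. Each of these extra arcs carries one unit, every tree arc has positive flow, and the total cost is $2\nu$. The potentials are

$$\pi_\alpha=\pi_\beta=0,\qquad\pi_{a_i}=\pi_{p_i}=2u_i-1,\qquad\pi_{q_j}=\pi_{b_j}=1-2v_j.$$

Every non-tree arc has positive reduced cost, except that $a_ib_j$ has reduced cost $-1$ when $u_i=M_{ij}=v_j=1$. So if $u^\top Mv=0$, the instance is nondegenerate with optimum $2\nu$. Otherwise its optimum is smaller.

To answer a query, we switch on its bits, $\kappa$ per update. If the answer is 0, every intermediate instance is nondegenerate and every update has $k\le\kappa+1$. So the answer is 1 exactly when an update is stopped or the cost drops below $2\nu$. A query takes $\lceil2\nu/\kappa\rceil\cdot O(\kappa\nu^{1-\varepsilon})=O(\nu^{2-\varepsilon})$ time, a contradiction.

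**Part 2.** We adapt the standard reduction for dynamic matching [11]. The supply points are $s,a_i,q_j$, the demand points are $t,p_i,b_j$, and all weights are 1. The costs are:

- 0 on $a_ip_i$ and $q_jb_j$, on $a_ib_j$ when $M_{ij}=1$, on $sp_i$ when $u_i=1$, and on $q_jt$ when $v_j=1$;
- 1 on $st$;
- 2 on all other pairs.

A perfect matching of cost 0 must contain $sp_i$, $a_ib_j$ and $q_jt$ for some $i$ and $j$. It exists exactly when $u^\top Mv=1$. Otherwise the unique optimum consists of $st$, all $a_ip_i$ and all $q_jb_j$. Moving $s$ and then $t$ therefore answers a query in $O(\nu^{2-\varepsilon})$ time, a contradiction. ∎

For $\kappa=1$, each update in Part 1 moves supply between two nodes of a network with $m=\Theta(\nu^2)$ arcs. So the factor $\sqrt m$ in Theorem 2 is also conditionally optimal, up to $m^{o(1)}$ factors.

## 7 Conclusion and Future Work

Given the cluster table, a nondegenerate optimal basis that is $k$ exchanges away can be found in $\mathrm{poly}(k,\log(nW))$ time. When $k$ is small, the cost of a dynamic OT update is therefore dominated by the repair of the table, and under the OMv conjecture that cost is essentially necessary.

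The exponent of $k$ is too large for the algorithm to be practical as stated. The main open question is whether $\tilde O(kn)$ is achievable for all $k\le n$. It would also be interesting to remove the dependence on $\log W$.

## Appendix A. General Networks

*Proof of Theorem 2.* **Removing capacities.** Replace an arc $e=(u,v)$ of capacity $\mu\ge1$ by a node $z_e$ of supply $-\mu$, an arc $uz_e$ of cost $c_e$, and an arc $vz_e$ of cost 0. Add $\mu$ to the supply of $v$. The flow on $e$ corresponds to the flow on $uz_e$.

Both new arcs are used exactly when $e$ is partly used, so the two notions of nondegeneracy agree. An arc that changes state contributes at most one new arc to the support. The new network has $O(m)$ nodes and arcs.

**A smaller table.** We follow Frederickson's approach [10]. Besides the node markers, attach to each node one pendant edge for every arc end at that node. Let $E(X,Y)$ now be the set of arcs whose tail pendant is in $X$ and whose head pendant is in $Y$. Lemmas 2 and 3 and Theorem 4 are unaffected.

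Call a cluster *large* if it has at least $\sqrt m$ edges. Clusters of equal depth are edge-disjoint, so there are $\tilde O(\sqrt m)$ large clusters. We store $D$ only for pairs of large clusters, in $\tilde O(m)$ space.

A lookup that involves a small cluster $X$ scans the pendants of $X$ and walks up the top tree from the opposite end of each arc. This takes $\tilde O(\sqrt m)$ time. One such scan also gives $D(X,Y)$ and $D(Y,X)$ for all large $Y$.

A link or cut creates $O(\log m)$ clusters. We scan the small children of the new large clusters and then apply the recursion of Lemma 4, always splitting a new cluster. Reduced costs are evaluated with the dynamic tree. The repair takes $\tilde O(\sqrt m)$ time per link or cut.

**Updates.** Before an update, $x^T\ge0$.

- To move supply between two nodes, send the difference along their tree path and let $R$ be these two nodes. A capacity change is such a move between $v$ and $z_e$.
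- To change a cost, cut and relink the pendants of the arc, and the arc itself if it is in $T$. Take $R=\emptyset$.
- To insert $e$, attach $z_e$ to the tree by $vz_e$ with flow $\mu$, and add the new pendant edges. Take $R=\emptyset$.
- To delete $e$, raise its cost above $nW$ and reoptimize. The network is feasible without $e$, so a flow that uses $e$ can be improved along a simple cycle. The optimal flows are thus those of the network without $e$. In the nondegenerate case $z_e$ ends as a leaf, and we remove it.

In each case (3) holds. If the new instance is nondegenerate, then $|T^*\setminus T|=O(k)$, and doubling $K$ finds $T^*$ in $\tilde O(k^9\sqrt m+k^{16})$ time by Theorem 4.

We then send the $O(k)$ path flows and perform $O(k)$ links and cuts. The value $c\cdot x^T$ is updated from a potential difference for a supply move, from one arc flow for a cost change, and from (1) for the change of basis. Degenerate instances are covered by an interleaved static solver, as before. ∎

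## Appendix B. A Small Change That Takes Many Iterations

The weight modification routine of [21] sends the modified amount gradually and keeps a basis that is optimal for the amount sent so far. The following instance forces any such method to do work and then undo it, as in Zadeh's networks [22].

Let $\nu\ge2$. The supply points are $a_0,\dots,a_3$, and the demand points are $b_0,b_1,b_2,p_1,\dots,p_\nu$. The points $a_0$ and $b_0$ have weight $1+\theta$, each $p_i$ has weight 2, and the others have weight $2\nu$. The costs are:

- 0 on $a_0b_1$, $a_2b_1$, $a_1b_2$, $a_3b_2$, $a_3b_0$ and every $a_1p_i$;
- $i-1$ on $a_2p_i$;
- $\nu$ on $a_0b_2$ and $a_2b_0$;
- $3\nu$ on all other pairs.

Each column below is a feasible plan whose support is a spanning tree.

| pair | $\theta=0$ | $\theta=2\nu-2$ | $\theta=4\nu-2$ |
|---|---|---|---|
| $a_0b_1$ | $1$ | $2\nu-1$ | $2\nu$ |
| $a_0b_2$ | $0$ | $0$ | $2\nu-1$ |
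| $a_1b_2$ | $1$ | $2\nu-1$ | $1$ |
| $a_2b_1$ | $2\nu-1$ | $1$ | $0$ |
| $a_2b_0$ | $0$ | $0$ | $2\nu-1$ |
| $a_3b_2$ | $2\nu-1$ | $1$ | $0$ |
| $a_3b_0$ | $1$ | $2\nu-1$ | $2\nu$ |
| $(a_1p_i)_i$ | $(1,2,\dots,2)$ | $(0,\dots,0,1)$ | $(1,2,\dots,2)$ |
| $(a_2p_i)_i$ | $(1,0,\dots,0)$ | $(2,\dots,2,1)$ | $(1,0,\dots,0)$ |

The potentials of the three trees are as follows.

- For the first, they are all 0.
- For the second, they are $\nu-1$ on $a_0,a_2,b_1$, $\nu-i$ on $p_i$, and 0 elsewhere.
- For the third, they are $\nu$ on $a_0,b_1$, $-\nu$ on $a_3,b_0$, and 0 elsewhere.

In each case every non-tree arc has positive reduced cost, so the plan is the unique optimum.

The single modification from $\theta=0$ to $\theta=4\nu-2$ replaces two pairs of the plan. The middle plan uses $\nu-1$ pairs that neither end uses. Following the modification gradually therefore takes at least $2(\nu-1)=\Omega(n)$ iterations, whereas Theorem 1 handles it in $\tilde O(n)$ time in total.
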